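# Staffing with Callbacks under Taylor's Law: A Sharp Threshold for Improving on the Alpha Safety Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When arrivals with mean rate $\lambda$ follow Taylor's law with parameter $\alpha\in(0,1)$, the alpha safety rule of Hong, Huang, Zhang and Zhang adds order $\lambda^{(1+\alpha)/2}$ servers to the nominal load. We determine exactly when this order can be reduced by calling some customers back later. We use their stationary arrival model, with no abandonment and with i.i.d. service times that have a finite fourth moment. We allow every non-anticipating, non-preemptive policy that starts a customer without knowing that customer's service time. The order can be reduced if and only if two conditions hold. The delay-probability target must asymptotically be at least an explicit critical value of order $\lambda^{-(1-\alpha)/2}$, and the permitted mean wait must be of larger order than that value. The critical value does not depend on the service time distribution. With no limit on the mean wait, the optimal safety exponent jumps from $(1-\alpha)/2$ to $(1+\alpha)/2$ as the target crosses it. For a fixed delay target and a fixed limit on the mean wait, the optimal exponent is $\alpha$, and we find the leading constant. We also find the leading constant for polynomially small targets below the critical order, when the mean wait is unconstrained.

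## 1. Introduction

A service system that promises to answer most customers at once must pay for servers that are idle on average. With Poisson arrivals of rate $\lambda$ and first-come-first-served service, this safety level is of order $\lambda^{1/2}$ (Halfin and Whitt 1981).

Hong et al. (2023) present call center data in which the variance of arrival counts grows like $\lambda^{1+\alpha}$, a relationship known as Taylor's law. They model the arrival intensity by a generalized Cox–Ingersoll–Ross (CIR) process and derive the *alpha safety rule*, whose safety level is of order $\lambda^{(1+\alpha)/2}$.

For a fixed delay target below $1/2$, a non-idling system cannot improve on this order, because it holds at least as many customers as its infinite-server counterpart. A manager who offers callbacks has more freedom. Servers can be held for new arrivals, and customers who were missed can be served later. Hong et al. close their paper by proposing that such options be studied in their model. We address three questions:

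1. *For which service targets can any such policy improve on the order $\lambda^{(1+\alpha)/2}$?*
2. *When the order can be improved, what replaces it?*
3. *When targets are too strict for that, how much of the leading constant can be saved?*

### 1.1. Main Contributions

Our first contribution is a sharp threshold. Let $X$ be the stationary arrival intensity, and define
$$\varepsilon^*=\mathbb E(X-\lambda)^+/\lambda,$$
which is of order $\lambda^{-(1-\alpha)/2}$. Consider non-anticipating, non-preemptive policies that do not know a service time before starting it. Theorem 1 shows that a safety level of $o(\lambda^{(1+\alpha)/2})$ is feasible if and only if the delay target $\varepsilon$ is at least $(1-o(1))\varepsilon^*$ and the permitted mean wait $\omega$ is of larger order than $\varepsilon^*$. The lower bound holds even for a manager who observes the intensity. The matching policy does not observe it.

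Second, we find the optimal safety level when $\varepsilon$ exceeds $\varepsilon^*$ by a constant factor and $\omega$ satisfies the same condition. Up to one server, it is of order $1/\varepsilon+\lambda^\alpha/\omega$, and we identify the constant when the second term dominates (Theorem 2). For fixed targets the exponent therefore falls from $(1+\alpha)/2$ to $\alpha$, and no further.

Third, we treat targets $\varepsilon=\lambda^{-\gamma}$ with $\gamma>(1-\alpha)/2$ and no limit on the mean wait. The ratio of the optimal safety level to the level given by the basic alpha formula converges to $\sqrt{1-(1-\alpha)/(2\gamma)}$ (Theorem 3).

All three results are asymptotic in $\lambda$. They hold for every distribution of positive service times with a finite fourth moment, including the log-normal and deterministic cases.

### 1.2. Literature Review

*Staffing under Over-dispersion.* Safety levels above the square-root order appear in Maman (2009), Bassamboo et al. (2010) and Mathijsen et al. (2018). Heemskerk et al. (2022) and Hong et al. (2023) incorporate temporal correlation through infinite-server approximations. Koçağa et al. (2015) optimize staffing jointly with outsourcing, which removes customers from the system. In our setting the postponed work stays with the same servers. The expected excess of the arrival rate over capacity is familiar from newsvendor models of staffing. We show that it gives the exact threshold even when the intensity changes substantially during one service time.

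*Reservation and Callbacks.* Holding servers for new arrivals is an established idea in call blending (Bhulai and Koole 2003, Gans and Zhou 2003) and service differentiation (Gurvich et al. 2008). The closest precedent for our upper bounds is Pang and Perry (2015), who show that a logarithmic reserve suffices when inbound calls are blended with outbound work. Here the postponed work consists of customers who count against the delay target. Callback policies are studied by Armony and Maglaras (2004) and Legros et al. (2016), and for general arrival processes with given capacity by Ata and Peng (2020). Milner and Olsen (2008) warn that percentile targets can reward undesirable operating policies, which is one reason we also constrain the mean wait. To our knowledge, the threshold and the optimal safety levels obtained here are new.

*Methods.* Our policy uses fictitious services to make the servers independent, a device that Gamarnik and Goldberg (2013) used to bound the $GI/GI/n$ queue. Our main lower bound inverts a renewal equation, as in Reed (2009). The waiting time bound adapts the martingale argument of Kingman (1964). The regime with a fixed mean wait is an over-dispersed counterpart of the one in Atar (2012).

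Section 2 describes the model, and Section 3 states the main theorems. Section 4 gives the lower bounds, Section 5 gives the policies, and Section 6 concludes. The proofs are in the supplemental material.

## 2. A Staffing Model with Callbacks

Following Hong et al. (2023), the arrival process $A$ is doubly stochastic Poisson. Its intensity is the stationary solution of
$$dX(t)=\kappa(\lambda-X(t))\,dt+\sigma\sqrt{\lambda^\alpha X(t)}\,dB(t). \tag{1}$$
This process is reversible and mixing. Its marginal law is gamma, with mean $\lambda$ and shape $q=2\kappa\lambda^{1-\alpha}/\sigma^2$.

The system has $n$ servers and is empty at time $0$. Customer $i$ arrives at time $t_i$, needs service time $S_i$, and does not abandon.

**Assumption 1.** The parameters $\alpha\in(0,1)$ and $\kappa,\sigma>0$ are fixed. Service times are i.i.d., positive, and independent of $(X,A)$. Their distribution $F$ is fixed and has mean $1/\mu$ and a finite fourth moment.

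Assumption 1 is in force throughout. Limits are taken as $\lambda\to\infty$ unless stated otherwise. Constants $c,C>0$ depend only on $(\alpha,\kappa,\sigma,F)$ and on any subscripts. We write $\bar F=1-F$ and
$$a=\lambda^{(1+\alpha)/2},\qquad \gamma_*=\frac{1-\alpha}{2},\qquad \theta=\lambda^{-\gamma_*},\qquad \widehat X=\frac{X-\lambda}{a}.$$
Thus $a=\lambda\theta$ and $a\theta=\lambda^\alpha$.

Let $\mathscr F_t$ be generated by the intensity up to time $t$, the pairs $(t_i,S_i)$ with $t_i\le t$, and an independent source of randomization. A policy chooses start times $b_i\in[t_i,\infty]$. Let $K(t)$ count the starts by time $t$, and let $W=A-K$ be the backlog.

**Definition 1 (Admissible Policy).** A policy is admissible if:

1. the number of idle servers, $I(t)=n-\#\{i:b_i\le t<b_i+S_i\}$, is never negative;
2. each $b_i$ is an $(\mathscr F_t)$-stopping time, and $S_i$ is independent of $(X,t_i,b_i)$;
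3. $\mathbb EW(t)/t\to0$ as $t\to\infty$.

The definition permits idling, overtaking, randomization and dependence on the whole history. The last condition prevents the manager from discarding a positive fraction of the demand.

Customer $i$ is *delayed* if $b_i>t_i$, so every callback counts as a delay. Let $L(t)$ count the delayed customers who arrive by time $t$. The delay probability and the mean wait are
$$p=\limsup_{T\to\infty}\frac{\mathbb EL(T)}{\lambda T},\qquad w=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\mathbb EW(t)\,dt .$$
The safety level is $s=n-\lambda/\mu$. Given targets $\varepsilon\in(0,1)$ and $\omega\in(0,\infty]$, which may depend on $\lambda$, let $s^*$ be the smallest safety level at which some admissible policy has $p\le\varepsilon$ and $w\le\omega$.

For comparison, the basic alpha safety rule prescribes
$$s_{\mathsf{Basic}}=\Phi^{-1}(1-\varepsilon)\sqrt V\,a,\qquad V=\frac{\sigma^2}{2\kappa}\int_0^\infty\!\!\int_0^\infty\bar F(u)\bar F(v)e^{-\kappa|u-v|}\,du\,dv, \tag{2}$$
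where $\Phi$ is the standard normal distribution function. The quantity $Va^2$ is the variance of the offered load
$$M(t)=\int_0^\infty\bar F(v)X(t-v)\,dv .$$

## 3. Optimal Safety Levels

### 3.1. The Critical Delay Target

The gamma law and Stirling's formula give
$$\varepsilon^*=\frac{\mathbb E(X(0)-\lambda)^+}{\lambda}=\frac{q^qe^{-q}}{\Gamma(q+1)}\sim c_*\theta,\qquad c_*=\frac{\sigma}{2\sqrt{\pi\kappa}}. \tag{3}$$

**Theorem 1.** *We have $s^*=o(\lambda^{(1+\alpha)/2})$ if and only if*
$$\liminf \varepsilon/\varepsilon^*\ge1\qquad\text{and}\qquad \omega/\theta\to\infty .$$
*Moreover, $s^*=O(\lambda^{(1+\alpha)/2})$ whenever $\varepsilon/\theta$ and $\omega/\theta$ are bounded away from zero.*

Although $\varepsilon^*$ tends to zero, it does so slowly. The stationary experiments of Hong et al. use $\alpha=0.5$, $\kappa=0.1$ and $\sigma=0.5$, with $\lambda=150$, $600$ and $2400$. Formula (3) gives $\varepsilon^*\approx0.126$, $0.090$ and $0.064$. All three values lie between the two targets used there, $0.05$ and $0.15$.

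### 3.2. Targets above the Critical Value

Define
$$s_\omega=\frac{\sigma^2\lambda^\alpha}{2\kappa^2\mu\,\omega},\qquad\text{with } s_\infty=0 .$$

**Theorem 2.** *Fix $\eta>0$. Suppose that $\varepsilon\ge(1+\eta)\varepsilon^*$ and $\omega/\theta\to\infty$. Then, for large $\lambda$,*
$$\max\Big\{\frac c\varepsilon-1,\ (1-o(1))s_\omega\Big\}\ \le\ s^*\ \le\ \frac{C_\eta}{\varepsilon}+(1+o(1))s_\omega .$$
*In particular, if $\varepsilon$ and $\omega<\infty$ are fixed, then*
$$s^*\sim\frac{\sigma^2}{2\kappa^2\mu\,\omega}\,\lambda^\alpha. \tag{4}$$

For $\alpha<1/2$, the level (4) is of smaller order than the square-root safety level. At the value $\alpha\approx0.21$ that Hong et al. estimate for the NYC 311 Call Center, the exponent falls from about $0.6$ to $0.21$.

The saving has a cost. All waiting is borne by the delayed customers, whose average wait is $w/p$.

### 3.3. Strict Targets

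**Theorem 3.** *Let $\varepsilon=\lambda^{-\gamma}$ for a fixed $\gamma>\gamma_*$, and let $\omega=\infty$. Then*
$$s^*\sim\sqrt{2V(\gamma-\gamma_*)\log\lambda}\;\lambda^{(1+\alpha)/2},\qquad\text{and hence}\qquad \frac{s^*}{s_{\mathsf{Basic}}}\to\sqrt{1-\frac{1-\alpha}{2\gamma}} .$$

To leading order, the optimal rule in this regime is formula (2) evaluated at $\varepsilon/\varepsilon^*$ in place of $\varepsilon$. Table 1 collects the results for $\omega=\infty$.

**Table 1.** Optimal Safety Levels with No Limit on the Mean Wait.

| Delay target | Optimal safety level |
|---|---|
| $\lambda^{-\gamma}$, with $0<\gamma<\gamma_*$ | $\Theta(\lambda^\gamma)$ |
| $x\varepsilon^*$, with fixed $x>1$ | $\Theta(\lambda^{(1-\alpha)/2})$ |
| $x\varepsilon^*$, with fixed $0<x<1$ | $\Theta(\lambda^{(1+\alpha)/2})$ |
| $\lambda^{-\gamma}$, with $\gamma>\gamma_*$ | $\sim\sqrt{2V(\gamma-\gamma_*)\log\lambda}\,\lambda^{(1+\alpha)/2}$ |

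Between the two middle rows, an arbitrarily small fixed percentage change in the target multiplies the safety level by order $\lambda^\alpha$. The two exponents meet at $1/2$ as $\alpha\downarrow0$, so the jump is an effect of Taylor's law.

## 4. Lower Bounds for All Admissible Policies

Let $R=\sum_{j\ge0}F^{*j}$ be the renewal function of the service times.

**Proposition 1.** *For large $\lambda$, every admissible policy satisfies the following.*

*(i) $s+1\ge c\min\{1/p,\sqrt\lambda\}$.*

*(ii) For all $r,h>0$,*
$$\frac{R(r+h)}{h}\cdot\frac sa\ \ge\ \Big(c_*\sqrt{1-e^{-2\kappa r}}-C\theta\Big)\frac{1-e^{-\kappa h}}{\kappa h}-\frac p\theta .$$

*(iii) If $s\le\bar s$, where $0<\bar s=o(a)$, then $w\ge(1-o(1))\,\sigma^2\lambda^\alpha/(2\kappa^2\mu\bar s)$.*

*(iv) $\lambda p/\mu\ge\mathbb E(M(0)-n)^+$.*

Part (iv) is the bound that an infinite-server comparison provides. It does not locate the threshold, because averaging over a service time makes $\mu M$ less variable than $X$.

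Part (ii) closes this gap. With few idle servers, almost every start must follow a completion, so starts are governed by earlier starts. They cannot respond to a new fluctuation of the intensity, and the whole fluctuation passes into the backlog.

## 5. Two Policies

### 5.1. Reservation Windows

Choose $k\in[1,\sqrt\lambda]$ and put $\tau=4k/\lambda$. Each server works through a sequence of *slots*.

1. A slot that opens at time $u$ is held for new arrivals until $u+\tau$.
2. An arriving customer claims the oldest unclaimed open slot and starts at once. If there is none, the customer joins the backlog.
3. A slot still unclaimed at $u+\tau$ *expires*, and its server calls back the oldest waiting customer. If nobody is waiting, the server stays idle for a fictitious service time drawn from $F$.
4. The server's next slot opens at $u+\tau+S$, where $S$ is the real or fictitious service time.

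A server that starts early thus rests for the unused part of its window after finishing. It does not need to know $S$ in advance. The first slots open at independent times drawn from the equilibrium distribution of $\tau+S$.

Step 4 makes the slot times independent of the arrivals. Slots open at the total rate $\nu=n/(\tau+1/\mu)$, so
$$\nu-\lambda=\frac{s-4k}{\tau+1/\mu}. \tag{5}$$

**Proposition 2.** *Suppose $\lambda$ is large and $\lambda<\nu\le2\lambda$. Then the reservation policy is admissible, $\sup_t\mathbb EW(t)<\infty$, and*
$$p\le\frac{\mathbb E(X(0)-\nu)^+}{\lambda}+\frac Ck, \tag{6}$$
$$w\le(1+C\lambda^{-\alpha/2})\Big(\frac\nu\lambda\Big)^2\frac{\sigma^2\lambda^\alpha}{2\kappa^2(\nu-\lambda)}+2\tau. \tag{7}$$

### 5.2. A Dedicated Callback Pool

For strict targets we split the servers into pools of sizes $n_1$ and $n_2$. An arrival takes a server in the first pool if one is free. Otherwise the customer overflows to the second pool, which works in order of arrival. Let $Y$ be the number of customers in the stationary infinite-server system with the same input.

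**Proposition 3.** *Let $h>0$ satisfy $\bar F(h)>0$, and put*
$$\ell=\frac{\mathbb E\sup_{0\le t\le h}(Y(t)-n_1)^+}{h\bar F(h)}.$$
*If $n_2>\ell/\mu$, then this policy is admissible and $p\le\ell/\lambda$.*

## 6. Conclusion

With callbacks, the order $\lambda^{(1+\alpha)/2}$ of the alpha safety rule can be reduced exactly under the two conditions of Theorem 1. The two features of the arrival model play separate roles. The marginal law of the intensity fixes the critical delay target. Its integrated covariance, through $\sigma^2/\kappa^2$, fixes the cost of a limit on the mean wait.

Several questions remain open. We have not found the order of $s^*$ inside the window $\varepsilon/\varepsilon^*\to1$, or the best constant multiplying $1/\varepsilon$. Our constants are not optimized, so the results do not quantify savings at a given finite $\lambda$. Abandonment, advance knowledge of service times and time-of-day effects are outside the model, and each could move the threshold.

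## References

Armony M, Maglaras C (2004) On customer contact centers with a call-back option: Customer decisions, routing rules, and system design. *Oper. Res.* 52(2).

Ata B, Peng X (2020) An optimal callback policy for general arrival processes: A pathwise analysis. *Oper. Res.* 68(2).

Atar R (2012) A diffusion regime with nondegenerate slowdown. *Oper. Res.* 60(2).

Bassamboo A, Randhawa RS, Zeevi A (2010) Capacity sizing under parameter uncertainty: Safety staffing principles revisited. *Management Sci.* 56(10).

Bhulai S, Koole G (2003) A queueing model for call blending in call centers. *IEEE Trans. Automat. Control* 48(8).

Burkholder DL (1973) Distribution function inequalities for martingales. *Ann. Probab.* 1(1).

Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. (Springer).

Gamarnik D, Goldberg DA (2013) Steady-state $GI/GI/n$ queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 23(6).

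Gans N, Zhou YP (2003) A call-routing problem with service-level constraints. *Oper. Res.* 51(2).

Gurvich I, Armony M, Mandelbaum A (2008) Service-level differentiation in call centers with fully flexible servers. *Management Sci.* 54(2).

Halfin S, Whitt W (1981) Heavy-traffic limits for queues with many exponential servers. *Oper. Res.* 29(3).

Heemskerk M, Mandjes M, Mathijsen B (2022) Staffing for many-server systems facing non-standard arrival processes. *Eur. J. Oper. Res.* 296(3).

Hong LJ, Huang W, Zhang J, Zhang X (2023) Staffing under Taylor's law: A unifying framework for bridging square-root and linear safety rules. arXiv:2311.11279.

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60.

Koçağa YL, Armony M, Ward AR (2015) Staffing call centers with uncertain arrival rates and co-sourcing. *Production Oper. Management* 24(7).

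Legros B, Jouini O, Koole G (2016) Optimal scheduling in call centers with a callback option. *Performance Evaluation* 95.

Maman S (2009) Uncertainty in the demand for service: The case of call centers and emergency departments. M.Sc. thesis, Technion.

Mathijsen BWJ, Janssen AJEM, van Leeuwaarden JSH, Zwart B (2018) Robust heavy-traffic approximations for service systems facing overdispersed demand. *Queueing Systems* 90.

Milner JM, Olsen TL (2008) Service-level agreements in call centers: Perils and prescriptions. *Management Sci.* 54(2).

Pang G, Perry O (2015) A logarithmic safety staffing rule for contact centers with call blending. *Management Sci.* 61(1).

Reed J (2009) The $G/GI/N$ queue in the Halfin–Whitt regime. *Ann. Appl. Probab.* 19(6).

Shiga T, Watanabe S (1973) Bessel diffusions as a one-parameter family of diffusion processes. *Z. Wahrsch. Verw. Gebiete* 27.

# Supplemental Material

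For a counting process and an interval $J$, we write $A(J)$, $K(J)$ and so on for the count in $J$. We take $\lambda$ large enough that $q\ge1$. Then $X>0$, the increments of $B$ are functions of $X$, and every moment of $\widehat X(0)$ is bounded uniformly in $\lambda$. From (1),
$$d\widehat X=-\kappa\widehat X\,dt+\sigma\sqrt{X/\lambda}\,dB,\qquad \big\|\sqrt{X/\lambda}-1\big\|_2\le\|X/\lambda-1\|_2\le C\theta. \tag{EC.1}$$

## EC.1. Proof of Proposition 1

### EC.1.1. Preliminaries

Put $\bar K(t)=\mathbb E[K(t)\mid X]$, with $\bar K=0$ on $(-\infty,0]$. Since $S_i$ is independent of $(X,b_i)$,
$$\bar K(t)-\int\bar K(t-v)\,dF(v)=n-\mathbb E[I(t)\mid X]. \tag{EC.2}$$

For $h\ge0$, let $O_t=\#\{i:b_i\le t,\ b_i+S_i>t+h\}$. The same independence gives, as $T\to\infty$,
$$\frac1T\int_0^T\mathbb EO_t\,dt=\int_0^T\bar F(v+h)\frac{\mathbb EK(T-v)}T\,dv\ \longrightarrow\ \lambda\int_h^\infty\bar F(v)\,dv. \tag{EC.3}$$
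The limit follows by dominated convergence, because $\mathbb EK(u)\le\lambda u$ and $\mathbb EK(u)/u\to\lambda$.

Taking $h=0$ shows that the time average of $\mathbb EI(t)$ converges to $s$. In particular, $s\ge0$. Also, for fixed $y\ge0$, the upper time average of $\mathbb EL(t+y,t+y+h]$ is at most $\lambda hp$.

### EC.1.2. Part (i)

Let $\Pi_t$ count the arrivals in $(t,t+h]$ with $t_i+S_i>t+h$. Those who are not delayed are in service at time $t+h$, as are the customers counted by $O_t$. Hence
$$L(t,t+h]\ge(\Pi_t+O_t-n)^+ .$$
Given $\mathscr F_t$ and the whole path of $X$, the count $O_t$ is known and $\Pi_t$ is Poisson with mean
$$\Lambda_t=\int_0^h\bar F(v)X(t+h-v)\,dv .$$
Write $m=\mathbb E\Lambda_t=\lambda\int_0^h\bar F(v)\,dv$.

We use the identity $z^+=(|z|+z)/2$ and the inequality $\mathbb E|Z-y|\ge\frac12\mathbb E|Z-\mathbb EZ|$, which holds for every constant $y$. Applied conditionally, they give
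$$\mathbb EL(t,t+h]\ge\tfrac14\mathbb E|\Pi_0-\Lambda_0|+\tfrac12(m+\mathbb EO_t-n).$$

By Hölder's inequality, a Poisson variable with mean $\Lambda\ge1$ has mean absolute deviation at least $\Lambda^{3/2}/(\Lambda+3\Lambda^2)^{1/2}\ge\sqrt\Lambda/2$. Since $\|\Lambda_0-m\|_2\le C\theta m$, we have $\mathbb P(\Lambda_0\ge m/4)\ge1/2$ for large $\lambda$. Averaging over $t$ and using (EC.3), we obtain
$$\lambda hp\ge\sqrt m/32-s/2\qquad\text{whenever } m\ge4 .$$

Fix $h_0>0$ with $\bar F(h_0)\ge1/2$. If $1024(s+1)^2>\lambda h_0/2$, then $s+1\ge c\sqrt\lambda$. Otherwise choose $h\le h_0$ so that $\sqrt m=32(s+1)$. Then $\lambda h\le2m$, and so $p\ge1/(4096(s+1))$. ∎

### EC.1.3. Part (ii)

Fix $t\ge0$, and set
$$G=\sigma\int_t^{t+r}e^{-\kappa(t+r-u)}\,dB(u),\qquad H=\operatorname{sign}G,\qquad J=(t+r,t+r+h].$$
The variable $H$ is a function of $X$, has mean zero, and is independent of $\mathscr F_t$. We compare its correlations with the arrivals and with the starts in $J$.

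*Arrivals.* By (EC.1) and the Itô isometry,
$$\|\widehat X(t+r)-e^{-\kappa r}\widehat X(t)-G\|_2\le C\theta .$$
Moreover, $\mathbb E|G|=2c_*\sqrt{1-e^{-2\kappa r}}$ and $\mathbb E[\widehat X(t+r+u)\mid\mathscr F_{t+r}]=e^{-\kappa u}\widehat X(t+r)$. Therefore
$$\mathbb E[HA(J)]\ge2a\Big(c_*\sqrt{1-e^{-2\kappa r}}-C\theta\Big)\frac{1-e^{-\kappa h}}{\kappa}. \tag{EC.4}$$

*Starts.* The function $f(u)=\mathbb E[HK(u)]$ is locally bounded and vanishes for $u\le t$. By (EC.2), it solves the renewal equation
$$f(u)-\int f(u-v)\,dF(v)=-\mathbb E[HI(u)],\qquad u\ge t .$$
Consequently,
$$|f(t+y)|\le\int_{[0,y]}\mathbb EI(t+y-v)\,dR(v).$$
The average of the right side over $t$ converges to $sR(y)$. Hence the upper time average of $|\mathbb E[HK(J)]|$ is at most $2sR(r+h)$.

*The difference.* Let $L'$ count the starts of delayed customers. Then $A(J)-K(J)=L(J)-L'(J)$, and so
$$\mathbb E[HA(J)]\le|\mathbb E[HK(J)]|+\mathbb EL(J)+\mathbb EL'(J).$$
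Since $L'(u)\le L(u)$ for all $u$, each of the last two terms has upper time average at most $\lambda hp$. Thus the right side of (EC.4) is at most $2sR(r+h)+2\lambda hp$. Dividing by $2ah$ proves the claim. ∎

### EC.1.4. Part (iii)

The left side of (EC.2) is at most $n$. Iterating $j$ times gives
$$\bar K(t)\le jn+\int\bar K(t-v)\,dF^{*j}(v).$$
Since $\bar K(u)\le\int_0^{u^+}X(y)\,dy$, it follows that
$$\mathbb E[W(t)\mid X]\ge\int\!\!\int_{(t-v)^+}^tX(y)\,dy\,dF^{*j}(v)-jn .$$
Take the maximum over a finite set $\mathcal J$ of values of $j$, take expectations, and let $t\to\infty$. With $\Psi(v)=\int_0^v\widehat X(-y)\,dy$, stationarity and monotone convergence yield
$$\lambda w\ge\mathbb E\max_{j\in\mathcal J}\Big\{a\int\Psi\,dF^{*j}-j\bar s\Big\}. \tag{EC.5}$$

The time-reversed intensity also solves (1), with some Brownian motion $B'$. Integrating (EC.1) gives
$$\big\|\Psi(v)-(\sigma/\kappa)B'(j/\mu)\big\|_2\le C\big(1+\theta\sqrt v+|v-j/\mu|^{1/2}\big).$$
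The integral of the right side against $F^{*j}$ is $o(\sqrt j)$ as $j,\lambda\to\infty$.

Fix finitely many $u_l>0$, and take $j_l=\lfloor u_l(a/\bar s)^2\rfloor$, which tends to infinity. By (EC.5) and Brownian scaling,
$$\liminf\frac{\lambda w\bar s}{a^2}\ge\mathbb E\max_l\Big\{\frac{\sigma}{\kappa\sqrt\mu}B'(u_l)-u_l\Big\}.$$
As the points $u_l$ exhaust the positive rationals, the right side increases to the mean of the all-time supremum, which is $\sigma^2/(2\kappa^2\mu)$. Finally, $a^2/\lambda=\lambda^\alpha$. ∎

### EC.1.5. Part (iv)

Among the customers with $0<t_i\le t<t_i+S_i$, at most $n$ are undelayed. Jensen's inequality given $X$ therefore yields
$$\mathbb E\Big(\int_0^t\bar F(v)X(t-v)\,dv-n\Big)^+\le\int_{[0,t]}\bar F(t-u)\,d\,\mathbb EL(u).$$
The left side tends to $\mathbb E(M(0)-n)^+$ as $t\to\infty$. The upper time average of the right side is at most $\lambda p/\mu$. ∎

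## EC.2. Proof of Proposition 2

Given the arrivals, each duration assigned to a slot is a draw from $F$ that no earlier decision has used. The law of the system is therefore unchanged if the durations are attached to the slots in advance. The process $N$ of slot openings is then a superposition of $n$ independent stationary renewal processes, and it is independent of $(X,A)$.

Extend $A$ and $N$ stationarily to the whole line, and put
$$Z_A(J)=A(J)-\int_JX(u)\,du,\qquad Z_N(J)=N(J)-\nu|J| .$$
The first two conditions of Definition 1 hold by construction. The third will follow from the bound on $\mathbb EW(t)$.

### EC.2.1. Technical Lemmas

**Lemma EC.1.** *If $Z\in\{Z_A,Z_N\}$ and $|J|\ge1/\lambda$, then $\mathbb EZ(J)^4\le C(\lambda|J|)^2$.*

*Proof.* For $Z_A$, the Poisson moment formula gives the bound $\lambda|J|+3|J|^2\mathbb EX(0)^2$.

For $Z_N$, let $N_1$ count the openings at one server. Its spacings $\xi_i=\tau+S_i$ have mean $m=\tau+1/\mu$. Its first epoch $D$ satisfies $\mathbb P(D\le t)\le\mu t$ and $\mathbb ED^2\le C$. Let
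$$N^\circ(t)=\min\{j:\xi_1+\dots+\xi_j>t\}.$$
Since $\xi_i\ge S_i$, we have $\mathbb EN^\circ(t)^j\le C(1+t)^j$ for $j\le4$, uniformly in $\tau$.

For $t\le1$ and $j\le4$, this gives $\mathbb EN_1(t)^j\le\mathbb P(D\le t)\,\mathbb EN^\circ(1)^j\le Ct$.

For general $t$, the difference $mN^\circ(t)-t$ equals the overshoot at $t$ minus $\sum_{i\le N^\circ(t)}(\xi_i-m)$. By Wald's identity, the fourth moment of the overshoot is at most $\mathbb EN^\circ(t)\,\mathbb E\xi_1^4$. For the sum we use the inequality of Burkholder (1973) for martingale differences $d_i$:
$$\mathbb E\Big(\sum d_i\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E[d_i^2\mid\text{past}]\Big)^2+C\sum\mathbb Ed_i^4 .$$
It gives the bound $C(1+t)^2$. The initial delay $D$ adds a term $\min(D,t)$, whose fourth moment is at most $t^2\mathbb ED^2$. Hence $\mathbb E(N_1(t)-t/m)^4\le Ct^2$ for $t\ge1$.

Thus $N_1(t)-t/m$ has second moment at most $Ct$ and fourth moment at most $C(t+t^2)$, for every $t>0$. Summing $n\le C\lambda$ independent copies proves the lemma. ∎

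**Lemma EC.2.** *Let $Z\in\{Z_A,Z_N\}$, $1\le k\le\sqrt\lambda$, and $\delta=k/\lambda$. Then*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sup\sum_l\big(|Z(J_l)|-k\big)^+\le\frac{C\lambda}{k},$$
*where the supremum is over families of disjoint half-open intervals $J_l\subset[-\tau,T+\tau]$ with endpoints in $\delta\mathbb Z$.*

*Proof.* We use dyadic chaining. Choose an integer $d\ge0$ with $k/2<2^d\le k$, and put $h=2^d\delta$. Then $k^2/2<\lambda h\le k^2$. For $0\le j\le d$, call the cells of the grid $2^{-j}h\mathbb Z$ the blocks of level $j$. Each $J_l$ is a disjoint union of level-$0$ blocks and at most two blocks of each other level.

Set $k_0=0$ and $k_j=2^{-j/4}k/12$ for $j\ge1$, so that $2\sum_jk_j\le k$. Disjoint intervals use different blocks. The supremum is therefore at most the sum of $(|Z(D)|-k_j)^+$ over all levels $j$ and all level-$j$ blocks $D\subset[-\tau,T+\tau]$.

By Lemma EC.1, level $0$ contributes at most $C\sqrt{\lambda h}/h\le C\lambda/k$ per unit time in expectation. Since $(|z|-k_j)^+\le z^4/k_j^3$, level $j\ge1$ contributes at most
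$$\frac{2^j}{h}\cdot\frac{C(\lambda h2^{-j})^2}{k_j^3}\le\frac{C\lambda}{k}\,2^{-j/4}.$$
Summing over $j$ completes the proof. ∎

### EC.2.2. The Delay Probability

Call a slot *used* once it has been claimed or has expired. Slots are used in the order in which they open. At an expiry time $u$, the used slots are exactly those opened by $u-\tau$. At the arrival time $v$ of a delayed customer, they are exactly those opened by $v$.

Group the delayed arrivals in $(0,T]$ by the last preceding expiry time $u$, with $u=0$ if there is none. Let $v$ be the last arrival time in a group. No slot expires in $(u,v]$, so the size of the group is
$$A(u,v]-N(u-\tau,v]. \tag{EC.6}$$
For the group with $u=0$ we must add $N(-\tau,0]$, which does not affect long-run averages.

The next slot to expire after $v$ opens after $v$. The intervals $(u-\tau,v]$ of different groups are therefore disjoint.

Recall that $\tau=4\delta$. Round $(u,v]$ outward to an interval $J=(u',v']$ with endpoints in $\delta\mathbb Z$, and let $J'=(u'-3\delta,v'-\delta]$. Then $J'\subset(u-\tau,v]$ and $|J'|=|J|+2\delta$. The intervals $J$ of different groups are disjoint, and so are the intervals $J'$. Since $\nu\delta\ge k$, the quantity (EC.6) is at most
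$$A(J)-N(J')\le\int_J(X(t)-\nu)^+dt+\big(|Z_A(J)|-k\big)^++\big(|Z_N(J')|-k\big)^+ .$$
Summing over the groups and applying Lemma EC.2 proves (6).

### EC.2.3. The Mean Wait

A slot whose window lies within a period of positive backlog always serves a real customer. Looking back to the start of the current such period gives
$$W(t)\le N(t-\tau,t]+\sup_{v\ge0}\big\{A(t-v,t]-N(t-v,t]\big\}.$$
Split $\nu-\lambda=d_1+d_2$, where $d_2=\lambda^{-\alpha/2}(\nu-\lambda)$. Write $Z(v)=Z_A(t-v,t]-Z_N(t-v,t]$. By reversibility,
$$\mathbb EW(t)\le\nu\tau+\mathbb E\sup_{v\ge0}\int_0^v(X(u)-\lambda-d_1)\,du+\mathbb E\sup_{v\ge0}\{Z(v)-d_2v\}. \tag{EC.7}$$

*The intensity term.* Put
$$\rho=\frac q\lambda,\qquad \beta=\frac{\rho d_1}{\lambda+d_1},\qquad \vartheta=\frac{\kappa\beta\lambda}{\lambda+d_1}.$$
By Itô's formula, $\exp\{\beta X(v)+\vartheta\int_0^v(X(u)-\lambda-d_1)\,du\}$ is a nonnegative local martingale. Its initial mean is
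$$(1+d_1/\lambda)^{\rho\lambda}\le e^{\rho d_1}=e^{\beta(\lambda+d_1)} .$$
When the integral first reaches a level $y>0$, we have $X\ge\lambda+d_1$. Optional stopping shows that this happens with probability at most $e^{-\vartheta y}$. The intensity term is therefore at most
$$\frac1\vartheta\le\frac{\sigma^2\lambda^\alpha\nu^2}{2\kappa^2\lambda d_1}.$$

*The noise term.* For $v\ge1/\lambda$, bisect $[0,v]$ until the cells have length in $[1/\lambda,2/\lambda)$. By Lemma EC.1, the largest increment of $Z$ over a cell of level $j$ has $L^4$ norm at most $C2^{-j/4}\sqrt{\lambda v}$.

Within a final cell, the oscillation of $Z$ is at most the sum of the two counts and their centering terms. This sum has a bounded fourth moment, and there are at most $\lambda v$ final cells. Adding these bounds gives
$$\mathbb E\sup_{u\le v}Z(u)^4\le C(\lambda v)^2 .$$
Let $v_0=\lambda/d_2^2$, which is at least $1/\lambda$. Treating $[0,v_0]$ and the intervals $[2^jv_0,2^{j+1}v_0]$ separately, we bound the noise term by
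$$C\sqrt{\lambda v_0}+C\sum_{j\ge0}\frac{(\lambda2^jv_0)^2}{(d_22^jv_0)^3}\le\frac{C\lambda}{d_2}.$$

These estimates bound (EC.7) uniformly in $t$. Dividing by $\lambda$ proves (7). ∎

## EC.3. Proof of Proposition 3

The first two conditions of Definition 1 hold by construction. Let $L_o$ count the overflowing customers, so that $L\le L_o$. Let $L_o^h$ count those among them with $S_i>h$.

Consider a window $J_j=(jh,(j+1)h]$ whose last overflow occurs at time $t$. The count $Y(t)$ includes the $n_1$ customers then in the first pool, since they started on arrival. It also includes every customer counted by $L_o^h(J_j)$. Hence
$$L_o^h(J_j)\le\chi_j:=\sup_{jh\le t\le(j+1)h}(Y(t)-n_1)^+ .$$
Overflow is decided without using the customer's service time, so the service times of successive overflowing customers are i.i.d. with law $F$. Thus $\mathbb EL_o^h(t)=\bar F(h)\,\mathbb EL_o(t)$, which gives $p\le\ell/\lambda$.

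It remains to check the third condition. The sequence $(\chi_j)$ is stationary and ergodic, and $L_o^h(t)=\bar F(h)L_o(t)+o(t)$ almost surely. Therefore, as $t\to\infty$,
$$L_o(u,t]\le\ell(t-u)+o(t)\qquad\text{uniformly in }u\in[0,t].$$
Suppose the backlog is positive throughout $(u,t]$. Then the second pool performs $n_2(t-u)$ units of work in that interval. By the strong law for its service times, it starts at least $n_2\mu(t-u)-o(t)$ customers, again uniformly in $u$.

Since $n_2\mu>\ell$, it follows that $W(t)=o(t)$ almost surely. Finally, $W(t)/t\le A(t)/t$, which is bounded in $L^2$ for $t\ge1$. Hence $\mathbb EW(t)/t\to0$. ∎

## EC.4. Proofs of Theorems 1–3

*Proof of Theorem 1.* Suppose $s^*=o(a)$. For fixed $r$ and $h$, Proposition 1(ii) and (3) give
$$\liminf\frac{\varepsilon}{\varepsilon^*}\ge\sqrt{1-e^{-2\kappa r}}\;\frac{1-e^{-\kappa h}}{\kappa h}.$$
Letting $r\to\infty$ and $h\downarrow0$ proves the first condition. Proposition 1(iii), with $\bar s=s^*+1$, gives $\omega/\theta\ge ca/\bar s\to\infty$.

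Conversely, fix $x>0$. Use the reservation policy with $k=\sqrt\lambda$ and $n=\lceil\lambda/\mu+xa\rceil$. By (5), $\nu-\lambda\sim\mu xa$. The standardized gamma variable $\widehat X(0)$ has bounded variance and converges in law to $U\sim\mathsf{Normal}(0,\sigma^2/2\kappa)$. Since $\lambda^{-1/2}=o(\theta)$, Proposition 2 gives
$$\limsup p/\theta\le\mathbb E(U-\mu x)^+<c_*,\qquad \limsup w/\theta\le C/x .$$
Under the two conditions of the theorem, both targets are met for large $\lambda$. As $x>0$ is arbitrary, $s^*=o(a)$.

Both upper bounds tend to zero as $x\to\infty$, which proves the last assertion. ∎

The necessity argument applies along every subsequence. This gives the lower bound in the third row of Table 1.

*Proof of Theorem 2.* We have $1/\varepsilon=O(1/\theta)=o(\sqrt\lambda)$, so Proposition 1(i) gives $s^*\ge c/\varepsilon-1$.

The assumption on $\omega$ says that $s_\omega=o(a)$. Suppose that, for some $\zeta\in(0,1)$, we have $s_\omega>0$ and $s^*\le(1-\zeta)s_\omega$ along a subsequence. Proposition 1(iii), with $\bar s=(1-\zeta)s_\omega$, then gives $\omega\ge(1-o(1))\,\omega/(1-\zeta)$. This contradiction proves the lower bound.

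For the upper bound, fix $\zeta>0$ and let $C\ge1$ be the constant in (6). Take
$$k=\frac{C(1+\eta)}{\eta\varepsilon},$$
which lies in $[1,\sqrt\lambda]$ for large $\lambda$. Let $n$ be the smallest integer exceeding $\lambda/\mu+4k+(1+\zeta)s_\omega$. Then $\nu>\lambda$ and $\nu/\lambda\to1$. By (6),
$$p\le\varepsilon^*+\frac{\eta\varepsilon}{1+\eta}\le\varepsilon .$$
Also $\tau=o(\theta)$. When $\omega<\infty$, (5) and (7) therefore give $w\le\omega/(1+\zeta)+o(\omega)$. Hence $s^*\le4k+1+(1+\zeta)s_\omega$ for large $\lambda$. Since $\zeta$ is arbitrary, the proof is complete. ∎

Theorem 3 requires a tail estimate for $\widehat M=(M(0)-\lambda/\mu)/a$.

**Lemma EC.3.** *For every fixed $g>0$,*
$$\mathbb E\big(\widehat M-\sqrt{2Vg\log\lambda}\big)^+=\lambda^{-g+o(1)} .$$

*Proof.* The process $\lambda^{-\alpha}X$ is an ordinary stationary CIR process with parameters $\kappa$ and $\sigma$ and mean $m=\lambda^{1-\alpha}$. A sum of independent processes of this form is again of this form, and the means add (Shiga and Watanabe 1973). Therefore
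$$\log\mathbb Ee^{y\widehat M}=m\,\psi(y/\sqrt m)$$
for a function $\psi$ that does not depend on $\lambda$. By Jensen's inequality and the gamma law, $\psi$ is finite near zero. Since $\widehat M$ has mean zero and variance $V$, we have $\psi(y)\sim Vy^2/2$ as $y\to0$.

Let $x=\sqrt{2Vg\log\lambda}$, so that $x\to\infty$ and $x=o(\sqrt m)$. Then $x^{-2}\log\mathbb Ee^{ux\widehat M}\to Vu^2/2$ for every real $u$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Section 2.3), $\widehat M/x$ satisfies a large deviation principle with speed $x^2$ and rate function $z^2/(2V)$. Thus
$$\mathbb E(\widehat M-x)^+\ge\mathbb P(\widehat M>x+1)=\lambda^{-g+o(1)} .$$
The matching upper bound follows from $(\widehat M-x)^+\le e^{(x/V)(\widehat M-x)}$, which holds when $x\ge V$. ∎

*Proof of Theorem 3.* Put $g=\gamma-\gamma_*$. By Proposition 1(iv), any policy that meets the target satisfies
$$\mathbb E(\widehat M-s/a)^+\le\lambda^{-g}/\mu .$$
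Lemma EC.3 then gives $s^*\ge(1-o(1))\,a\sqrt{2Vg\log\lambda}$.

For the upper bound, fix $\zeta\in(0,\alpha/4)$. Use the dedicated callback pool with
$$h=\lambda^{-\zeta},\qquad x=\sqrt{2V(g+2\zeta)\log\lambda},\qquad n_1=\lceil\lambda/\mu+(x+1)a\rceil,\qquad n_2=\lceil a\rceil .$$
Let $\Xi=(\sup_{0\le t\le h}Y(t)-M(0))^+$, and fix an integer $j\ge4/\alpha$. We bound $\|\Xi\|_j$ using a grid of mesh $1/\lambda$ on $[0,h]$.

- Given $X$, the count $Y(t)$ is Poisson with mean $M(t)$. Hence $\|Y(t)-M(t)\|_j\le C_j\sqrt\lambda$ at each grid point.
- Within a grid cell, $Y$ rises by at most the number of arrivals in that cell. This number has $L^j$ norm at most $C_j$.
- We have $M(t)-M(0)=a\int_0^t\big[\widehat X(u)-\int\widehat X(u-v)\,dF(v)\big]du$. Its supremum over $[0,h]$ therefore has $L^j$ norm at most $C_jha$.

The grid has at most $\lambda+1$ points, so
$$\|\Xi\|_j\le C_j\big(\lambda^{1/2+1/j}+ha\big)\le C_j\,a\lambda^{-\zeta}.$$
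It follows that $\mathbb E(\Xi-a)^+\le\mathbb E\,\Xi^j/a^{j-1}\le C_j\,a\lambda^{-j\zeta}$. Taking $j$ large and applying Lemma EC.3, we get
$$\mathbb E\sup_{0\le t\le h}(Y(t)-n_1)^+\le a\,\mathbb E(\widehat M-x)^++\mathbb E(\Xi-a)^+\le a\lambda^{-g-2\zeta+o(1)} .$$

Since $\bar F(h)\to1$ and $a\lambda^{-g}=\lambda^{1-\gamma}$, this yields $\ell\le\lambda^{1-\gamma-\zeta+o(1)}$. For large $\lambda$ we thus have $\ell/\mu<n_2$ and $\ell/\lambda\le\varepsilon$. By Proposition 3, $s^*\le(x+2)a+2$. Letting $\zeta\downarrow0$ proves the first assertion.

The second assertion follows from $\Phi^{-1}(1-\lambda^{-\gamma})\sim\sqrt{2\gamma\log\lambda}$. ∎
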